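# Sharp sample complexity gaps for kernel matrix completion and extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matrix completion can be carried out with a low-rank factorization or, in closed form, by ridge regression with a Kronecker kernel. This paper determines how many extra observations the closed form can cost under worst-case sampling, for all kernels that meet a mild nondegeneracy condition. If some method reaches a given error from $m$ observations on matrices with rank-$p$ factors, then Kronecker regression reaches it from $O(m^{5/4}+m^{3/2}/p)$. If that method is linear in the data, $O(m\log m/\log\log m)$ observations suffice. Explicit kernels attain both bounds up to universal constants.

## I. Introduction

Matrix completion (MC) estimates a matrix from a sample of its entries. The usual premise is low rank, which is enforced through the nuclear norm or by fitting a product of two thin factors [1], [2].

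Known similarities among rows and among columns can be encoded in two kernels. Kernel MC (KMC) then measures each factor in the norm of its reproducing kernel Hilbert space [3], [4]. Kronecker kernel MC and extrapolation (KKMCEX) [5] drops the factorization and runs ridge regression with the product of the two kernels. It has a closed form, but it ignores the rank.

Giménez-Febrer, Pagès-Zamora and Giannakis [6] show that both methods admit generalization bounds of order $m^{-1/2}$ in the number $m$ of observations, independently of the matrix size; see also [7]. Such bounds can sometimes be beaten. For bounded $d\times d$ matrices of nuclear norm $O(d)$, order $d^{3/2}$ observations are necessary and sufficient under arbitrary sampling [8]. The upper bound extends, up to logarithms, to $d$-dimensional features [9], and sharper rates hold under further assumptions [10], [11]. The lower bounds that we know of concern particular kernels [8] or uniform sampling [12]. They do not say how much can be gained over KKMCEX for an arbitrary pair of kernels.

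This paper answers that question through lower bounds that hold kernel by kernel. With $p$ the number of columns in the KMC factors, the results are as follows.

| If $m$ observations suffice for | then KKMCEX needs at most order |
|---|---|
| any method | $m^{5/4}+m^{3/2}/p$ |
| any method, when entries are bounded | $m^{4/3}+(m/p)^2$ |
| any linear method | $m\log m/\log\log m$ |

The constants do not depend on the kernels, matrix size, noise level or target accuracy. Each line is attained for every $p$. In particular, no change of kernel can improve KKMCEX by a power of $m$, yet KKMCEX is not within a constant factor of the best linear method.

## II. MC with kernel priors

Let $K_w=\Phi_w\Phi_w^T\in\mathbb R^{N\times N}$ and $K_h=\Phi_h\Phi_h^T\in\mathbb R^{L\times L}$ be nonzero kernel matrices. The rows $x_i$ of $\Phi_w$ and $y_j$ of $\Phi_h$ are the features. KMC searches over
$$
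\mathcal F=\{\Phi_wA\Phi_h^T:\ \|A\|_*\le t,\ \operatorname{rank}A\le p\}.
$$
This is the closure of the KMC class in [6], with $t=t_B/2$. For an entry $e=(i,j)$ put $z_e=x_iy_j^T$. Then $F_e=\langle A,z_e\rangle$, and the Gram matrix of the $z_e$ is the Kronecker kernel $K_h\otimes K_w$.

Positions $e_1,\dots,e_m$ are drawn independently from a distribution $\pi$. We observe $M_\nu=F_{e_\nu}+\sigma g_\nu$, where $F\in\mathcal F$, $\sigma>0$, and the $g_\nu$ are independent standard Gaussians. KKMCEX returns $\hat F_e=\langle\hat A,z_e\rangle$, where
$$
\hat A=\arg\min_A\ \sum_{\nu\le m}(M_\nu-\langle A,z_{e_\nu}\rangle)^2+\mu\|A\|_F^2. \tag{1}
$$

A *method* maps the observations to an estimate $\hat F$. It may use the kernels, all parameters and $\pi$. It is *linear* if $\hat F=\sum_\nu M_\nu C_\nu$, where the matrices $C_\nu$ may also depend on the positions but not on the observed values. Ridge regression with any kernel is linear. The parameter $\mu$ in (1) may be tuned with the same information as the $C_\nu$.

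Sampling is with replacement, as in [9] and unlike in [6]. Replicating the rows and spreading $\pi$ over the copies makes repeated entries arbitrarily unlikely without changing the estimation problem.

We assume throughout that the row features are not all nearly parallel: for some $i\ne i'$,
$$
|\langle x_i,x_{i'}\rangle|\le\tfrac12\|x_i\|\|x_{i'}\|. \tag{2}
$$
One zero feature is enough. The assumption enters only through Lemma 3(a).

## III. Sample complexity in MC

The gap between testing and training loss can always be reduced by regularizing more. We therefore compare methods by their excess testing loss, $\|\hat F-F\|_\pi^2=\sum_e\pi_e(\hat F_e-F_e)^2$.

**Definition 1.** Fix $\varepsilon>0$. A method *succeeds* with $m$ observations if $\mathbb E\|\hat F-F\|_\pi^2\le\varepsilon$ for all $\pi$ and all $F\in\mathcal F$. Let $m_*\le m_{\rm lin}\le m_{\rm KK}$ be the least integers $m\ge\sigma^2/\varepsilon$ with which some method, some linear method, and KKMCEX succeed, respectively.

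For $\varepsilon\le\sigma^2/4$, define $\bar m_*$ and $\bar m_{\rm KK}$ likewise in the *bounded model*. That model admits only pairs with $|F_e|\le\sigma$ on the support of $\pi$, and clips the KKMCEX output to $[-\sigma,\sigma]$.

The floor $\sigma^2/\varepsilon$ is the cost of averaging out the noise on a single entry. Dividing the data by $\sqrt\varepsilon$ and multiplying $K_w$ by $t^2/\varepsilon$, we may take
$$t=\varepsilon=1,$$
and we do so in this section. The letters $c,C$ denote positive universal constants.

The kernels enter through their squared Kolmogorov widths
$$
\alpha_k=\min_{\dim U<k}\max_i\operatorname{dist}(x_i,U)^2,\qquad
\beta_l=\min_{\dim W<l}\max_j\operatorname{dist}(y_j,W)^2,
$$
where $U,W$ are subspaces. We also use
$$
\kappa=\max_e\|z_e\|_F^2,\qquad
\Gamma=\min_V\Big(\dim V+\max_e\operatorname{dist}(z_e,V)^2\Big).
$$
Taking $V=\{0\}$ shows that $\Gamma\le\kappa$. The next lemma combines the classical maximum-volume argument with a hyperbolic cross construction [13].

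**Lemma 1.** (a) If $\alpha_k\beta_l>0$, there is a $k\times l$ rectangle of entries with matrices $z_e^*=x_i^*y_j^{*T}$ such that, for $e,e'$ in the rectangle,
$$
\langle z_e^*,z_{e'}\rangle=\delta_{ee'},\qquad \|z_e^*\|_F^2\le 1/(\alpha_k\beta_l).
$$
(b) Let $(k_i,l_i)$, $0\le i\le J$, be pairs of positive integers with $k_0=l_J=1$ and $k_{i+1}\ge2k_i$. Then
$$
\Gamma\le2\sum_{i<J}k_{i+1}l_i+\sum_{i\le J}\alpha_{k_i}\beta_{l_i}.
$$

*Proof.* (a) Choose $k$ row features spanning the largest volume. Each of them is a farthest feature from the span of the other $k-1$. Its component $v_i$ orthogonal to that span therefore has $\|v_i\|^2\ge\alpha_k$. Set $x_i^*=v_i/\|v_i\|^2$, and do the same for the columns.

(b) Let $U_i$ be the sum of optimal subspaces for $\alpha_{k_0},\dots,\alpha_{k_i}$, so that $U_0=\{0\}$ and $\dim U_i\le2k_i$. Let $U_{J+1}$ be the whole space, and let $W_i$ be optimal for $\beta_{l_i}$, so that $W_J=\{0\}$. Take
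$$
V=\bigoplus_{i\le J}(U_{i+1}\ominus U_i)\otimes W_i.
$$
Its dimension is at most the first term of the bound. If $P_i$ projects onto $U_{i+1}\ominus U_i$, then any two features satisfy
$$
\operatorname{dist}(xy^T,V)^2=\sum_i\|P_ix\|^2\operatorname{dist}(y,W_i)^2\le\sum_i\alpha_{k_i}\beta_{l_i}.\qquad\blacksquare
$$

### A. Upper bound for KKMCEX

The following bound uses a standard leave-one-out argument; compare [14], [15].

**Lemma 2.** KKMCEX with $\mu=(m+1)/4$ succeeds whenever $m\ge8\kappa+64\sigma^2\Gamma$. In the bounded model, $m\ge64\sigma^2\Gamma$ suffices.

*Proof.* Draw $n=m+1$ observations, with Gram matrix $G$ and noiseless values $f$. Let $H=G(G+\mu I)^{-1}$. By exchangeability, the risk is the expected average squared error of predicting each $f_\nu$ from the other observations. That prediction is $\sum_{\nu'\ne\nu}H_{\nu\nu'}M_{\nu'}/(1-H_{\nu\nu})$, so its error is
$$
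\frac{((H-I)f)_\nu+\sigma\sum_{\nu'\ne\nu}H_{\nu\nu'}g_{\nu'}}{1-H_{\nu\nu}}.
$$
Since $\|A\|_F\le1$ and $\mu^2\lambda/(\lambda+\mu)^2\le\mu/4$, we have $\|(I-H)f\|^2\le\mu/4$.

Let $V$ attain $\Gamma$. Then $G$ is a sum of two positive semidefinite matrices, one of rank at most $\dim V$ and one of trace at most $n\max_e\operatorname{dist}(z_e,V)^2$. Weyl's inequality gives $\operatorname{Tr}H^2\le\operatorname{Tr}H\le4\Gamma$. Hence the indices with $H_{\nu\nu}\le1/2$ contribute a total expected squared error of at most $n/4+16\sigma^2\Gamma$.

If $m\ge8\kappa$, there are no other indices, because $H_{\nu\nu}\le\kappa/\mu$. In the bounded model there are at most $8\Gamma$ others, and each contributes at most $4\sigma^2$. In both cases the risk is at most $1/4+48\sigma^2\Gamma/n\le1$. ∎

This choice of $\mu$ uses neither $\pi$ nor the widths. Replacing $\Gamma$ by $\kappa$ and undoing the normalization gives a size-independent $m^{-1/2}$ rate of the kind found in [6].

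### B. Lower bound for arbitrary methods

The success of any method forces the widths to be small.

**Lemma 3.** Suppose that some method succeeds with $m$ observations.

(a) $\kappa\le16m$.

(b) If $kl=D\ge8m/\sigma^2$ and $\min(k,l)\le p$, then $\alpha_k\beta_l<128D\min(k,l)$.

Part (b) also holds in the bounded model.

*Proof.* (a) Let $x_{i_0},y_{j_0}$ be longest features. By (2), some $x_i$ is zero or spans a line at an angle of at least $30^\circ$ from $x_{i_0}$. Thus there is a unit vector $w\perp x_i$ with $\langle w,x_{i_0}\rangle\ge\|x_{i_0}\|/2$.

Take $A=\pm wy_{j_0}^T/\|y_{j_0}\|$ with a random sign. Put mass $1/(2m)$ on $(i_0,j_0)$ and the rest on row $i$, where $F$ vanishes. With probability at least $1/2$, the sample carries no information about the sign. The risk is therefore at least $\frac12\cdot\frac1{2m}\cdot\frac\kappa4$.

(b) Suppose the inequality fails. Let $\pi$ be uniform on the rectangle of Lemma 1(a), and let $A=2\sum_e\xi_ez_e^*$ with independent random signs. Then $F_e=2\xi_e$ on the rectangle and $\operatorname{rank}A\le p$. Moreover,
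$$
\mathbb E\|A\|_*^2\le\min(k,l)\,\mathbb E\|A\|_F^2\le\frac{4D\min(k,l)}{\alpha_k\beta_l}\le\frac1{32}.
$$
So $F\in\mathcal F$ with probability at least $31/32$. These targets are also admissible in the bounded model, where $\sigma\ge2$. After clipping to $[-2,2]$, the method has average risk at most $1+16/32<2$.

On the other hand, suppose entry $e$ is observed $n_e$ times, and put $s=4n_e/\sigma^2$. The Bayes squared error for $\xi_e$ is $1-\mathbb E\tanh(s+\sqrt s\,g)$, with $g$ standard Gaussian. This is at least $1-s$, because $\tanh$ is odd and 1-Lipschitz. As $\mathbb En_e=m/D$, every method has average risk at least $4(1-4m/(\sigma^2D))\ge2$, a contradiction. ∎

**Theorem 1.** For all kernels satisfying (2) and all $t,p,\sigma,\varepsilon$,
$$
m_{\rm KK}\le C\big(m_*^{5/4}+m_*^{3/2}/p\big).
$$
In the bounded model, $\bar m_{\rm KK}\le C\big(\bar m_*^{4/3}+(\bar m_*/p)^2\big)$.

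*Proof.* Let $m=m_*$, and let $D$ be the least power of two that is at least $8m/\sigma^2$. Then $8\le D\le16m/\sigma^2$. Lemmas 2 and 3(a) give
$$
m_{\rm KK}\le Cm(1+\Gamma/D). \tag{3}
$$
Let $r$ be the largest power of two not exceeding $\min(p,D^{1/3})$, and note that $D/r\ge2r$. Apply Lemma 1(b) to
$$
(1,D),\ (2,D/2),\dots,(r,D/r),\ (D/r,r),\dots,(D/2,2),\ (D,1).
$$
By Lemma 3(b), the width terms sum to at most $512rD$. The middle step has $k_{i+1}l_i=(D/r)^2$, and each of the other $2\log_2r$ steps has $k_{i+1}l_i=2D$. Thus
$$
\Gamma\le2(D/r)^2+520rD\le C(D^{4/3}+D^2/p^2). \tag{4}
$$
Considering which term in (4) is larger gives $\Gamma/D\le C(\Gamma^{1/4}+\Gamma^{1/2}/p)$. Since $\Gamma\le\kappa\le16m$, the first claim follows from (3).

In the bounded model, (3) and (4) hold for $m=\bar m_*$ and $\bar m_{\rm KK}$, with no need for Lemma 3(a). There $D\le4m$, so (4) gives $\Gamma/D\le C(m^{1/3}+m/p^2)$. ∎

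The proof also indicates when a polynomial gain is impossible. Suppose that $\alpha_k\beta_l=O(\alpha_1\beta_D+\alpha_D\beta_1)$ whenever $kl=D$, as happens when both sequences follow power laws up to index $D$. Using all pairs $(2^i,D/2^i)$ then gives $\Gamma=O(D\log D)$. For such kernels, no method saves more than a factor $O(\log D)$.

### C. Lower bound for linear methods

The average risk of a linear method depends only on the second moments of the prior, a principle used in [16]. We apply it to several rectangles at once.

**Lemma 4.** Let $(k_i,l_i)$ be pairs of positive integers with $\sum_ik_il_i=D\ge8m/\sigma^2$. Suppose that $\alpha_{k_i}\beta_{l_i}\ge8D$ for every $i$, and that
$$
\sum_{i\ne i'}\min(k_i,k_{i'})\min(l_i,l_{i'})\le D/2. \tag{5}
$$
Then no linear method succeeds with $m$ observations, even for $p=1$.

*Proof.* Take the rectangles of Lemma 1(a) and list their $D$ entries, with multiplicity if they overlap. Let $\pi$ be uniform on this list, and define $T_{ee'}=\langle z_e,z_{e'}^*\rangle$.

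The diagonal blocks of $T$ are identities. Block $(i,i')$ is the Kronecker product of a $k_i\times k_{i'}$ matrix and an $l_i\times l_{i'}$ matrix. By (5), $\operatorname{rank}(T-I)\le D/2$. Hence $Q=8T^TT/D$ has at least $D/2$ eigenvalues that are at least $8/D$.

Let $A=\pm\sqrt{8D}\,z_e^*$, with a uniform sign and a uniform list element $e$. This matrix has rank one and nuclear norm at most one. Its values on the list have mean zero and covariance $8TT^T$. A linear method therefore has the same average risk as under the Gaussian prior $\sqrt8\,Tg$, with $g\sim\mathcal N(0,I)$.

Given the positions, the Bayes risk for that prior is $\operatorname{Tr}[Q(I+\hat Q)^{-1}]$, where the information matrix $\hat Q$ has mean $mQ/\sigma^2$. By convexity of the matrix inverse, as in [17], its expectation is at least
$$
\operatorname{Tr}[Q(I+mQ/\sigma^2)^{-1}]\ge\frac D2\cdot\frac{8/D}{1+8m/(D\sigma^2)}\ge2.\qquad\blacksquare
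$$

Write $\Lambda(m)=\ln(16m)/\ln\ln(16m)$.

**Theorem 2.** For all kernels satisfying (2) and all $t,p,\sigma,\varepsilon$,
$$
m_{\rm KK}\le C\,m_{\rm lin}\Lambda(m_{\rm lin}).
$$

*Proof.* Let $m=m_{\rm lin}$. If $\sigma\le1$, Lemmas 2 and 3(a) already give $m_{\rm KK}\le Cm$. Otherwise choose $D$ as in Theorem 1, so that (3) holds and $D\le16m$.

Let $R$ be the least power of two that is at least $\max\{8,(\ln16m)^{1/4}\}$. Put $J=\lceil\log_RD\rceil$ and $k_i=R^i$. Call $i\in\{0,\dots,J-2\}$ *bad* if
$$
\alpha_{k_i}\beta_{D/R^{i+1}}\ge8D.
$$
There are fewer than $R$ bad indices. Indeed, $R$ of them would give rectangles of total size $D$ for which the sum in (5) is
$$
\frac DR\sum_{i\ne i'}R^{-|i-i'|}\le\frac{2D}{R-1}<\frac D2,
$$
contradicting Lemma 4. The same lemma with one rectangle shows that $\alpha_k\beta_l<8D$ whenever $kl=D$.

Set $l_J=1$. For bad $i$ and for $i=J-1$, set $l_i=D/k_i$. For the remaining $i$, set $l_i=D/R^{i+1}$. Then $\alpha_{k_i}\beta_{l_i}<8D$ for all $i$, where for $i=J$ we use $\alpha_{k_J}\le\alpha_D$. Also, $k_{i+1}l_i=D$ except at no more than $R$ indices, where it equals $RD$. Lemma 1(b) yields
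$$
\Gamma/D\le2(J+R^2)+8(J+1)\le C\Lambda(m),
$$
and (3) completes the proof. ∎

The competing method may use a kernel designed for the sampling distribution. Even so, it saves less than a logarithmic factor.

## IV. Extremal examples

### A. Kernels attaining Theorem 1

**Theorem 3.** Let $d\ge2$, $K_w=K_h=I_d$, $t^2=8d^2$, $\varepsilon=1$ and $r=\min(p,\lceil\sqrt d\rceil)$.

(a) If $\sigma^2=d/r$, then $m_*\le Cd^2$ and $m_{\rm KK}\ge m_{\rm lin}\ge d^3/(8r)$.

(b) If $\sigma=2$, then $\bar m_*\le Crd$ and $\bar m_{\rm KK}\ge3d^2/4$.

Hence both bounds of Theorem 1 are attained, up to constants, for every $p$.

The order $d^{3/2}$ in (b) is that of [8], and so is the separation of frequent from rare entries below. Splitting off the leading singular values is used in [18], and weighting by a known $\pi$ in [19].

*Proof. Lower bounds.* For (a), apply the proof of Lemma 4 to the whole matrix, with $D=d^2$ and $T=I$. The targets have a single nonzero entry $\pm t$. For (b), take uniform $\pi$ and the matrix with all entries equal to 2. KKMCEX predicts zero at unobserved entries, so its risk is at least $4(1-m/d^2)$.

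*A decomposition.* Write $F\in\mathcal F$ as $WH^T+F^{(3)}$, where $WH^T$ contains the top $r$ singular values and $\|W\|_F^2,\|H\|_F^2\le t$. Either $F^{(3)}=0$, or $r^2\ge d$ and $\|F^{(3)}\|_F^2\le t^2/r\le8rd$.

Round the entries of $W,H$ toward zero to multiples of $1/(3\sqrt r)$, obtaining $W_0,H_0$. These correspond to integer vectors of length $rd$ and squared norm $O(rd)$, so there are $e^{O(rd)}$ possibilities. Put
$$
F^{(1)}=W_0H^T+(W-W_0)H_0^T,\qquad F^{(2)}=(W-W_0)(H-H_0)^T.
$$
Finally, move the entries of $F^{(3)}$ with $\pi_e>1/(512rd)$ into $F^{(1)}$. Then $F=F^{(1)}+F^{(2)}+F^{(3)}$, where:

- $F^{(1)}$ lies in one of $e^{O(rd)}$ fixed subspaces of dimension $O(rd)$;
- the factors of $F^{(2)}$ have rows of norm at most $1/3$;
- $\|F^{(3)}\|_F^2\le8rd$ and $\|F^{(2)}+F^{(3)}\|_\pi\le1/9+1/8<1/4$.

*Upper bound in (a).* Let $n_e$ count the observations of $e$. On the support of $\pi$, set
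$$
Y_e=\frac{\sum_{\nu:e_\nu=e}M_\nu}{\max(n_e,m\pi_e)}.
$$
Use the weighted KMC estimate $\hat F\in\arg\min_{F'\in\mathcal F}\|Y-F'\|_\pi$.

Write $Y-F=S+Z$, where $S_e=-F_e(1-n_e/(m\pi_e))_+$, and put $\tau^2=d^2/m=\sigma^2rd/m$. Then $\mathbb E\|S\|_\pi^2\le\|F\|_F^2/m\le8\tau^2$. Given the positions, the variables $\sqrt{\pi_e}Z_e$ are independent centered Gaussians of variance at most $\sigma^2/m$.

Let $\zeta$ be the largest $\pi$-norm of the projection of $Z$ onto a sum of two of the subspaces above. A union bound for chi-square variables gives $\mathbb E\zeta^2\le C\tau^2$.

The matrix $\tilde Z=(\pi_eZ_e)$ has total variance at most $\sigma^2/m$. Grothendieck's inequality [20] states that, for vectors $u_i,v_j$ of norm at most one,
$$
\Big|\sum_{i,j}\tilde Z_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\xi,\xi'\in\{\pm1\}^d}\xi^T\tilde Z\xi'.
$$
This maximum of $4^d$ Gaussians has expectation at most $C\sigma\sqrt{d/m}$. Using it for $F^{(2)}$, and Cauchy–Schwarz in the Frobenius norm for $F^{(3)}$, we get $\mathbb E\omega\le C\tau$, where
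$$
\omega=\sup_{F'\in\mathcal F}|\langle Z,F'^{(2)}+F'^{(3)}\rangle_\pi|.
$$
Optimality of $\hat F$ gives, for $\Delta=\hat F-F$,
$$
\|\Delta\|_\pi^2\le2\langle S+Z,\Delta\rangle_\pi
\le2\|S\|_\pi\|\Delta\|_\pi+2\zeta(\|\Delta\|_\pi+\tfrac12)+4\omega.
$$
Therefore $\mathbb E\|\Delta\|_\pi^2\le C(\tau^2+\tau)$, which is at most one once $m/d^2$ exceeds a constant.

*Upper bound in (b).* Now $\|F^{(1)}\|_\pi\le3$. In each subspace take a $1/4$-net of the $\pi$-ball of radius 3, and clip its elements to $[-2,2]$. This gives $e^{O(rd)}$ matrices, one of which is within $1/2$ of $F$.

Run least squares over this finite set. For each candidate $F'$, the variables $F'^2_{e_\nu}-2M_\nu F'_{e_\nu}$ are sub-Gaussian with a universal constant and have mean $\|F'-F\|_\pi^2-\|F\|_\pi^2$. The risk is thus at most $1/4+C\sqrt{rd/m}$. ∎

For $p\ge d$, the estimate in (a) solves a convex program. The exponent $5/4$ is therefore attained by a tractable method.

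### B. Kernels attaining Theorem 2

Identity kernels separate KKMCEX from nonlinear methods. To separate it from other linear methods, we use features with components on many scales at once.

**Theorem 4.** There are kernels satisfying (2), and noise levels, for which $m_{\rm lin}$ is arbitrarily large and, for every $p$,
$$
m_{\rm KK}\ge c\,m_{\rm lin}\Lambda(m_{\rm lin}).
$$

*Proof. Construction.* For $k$ a power of two and $a,b,c\in\mathbb F_k$, consider the unit vector with coordinates
$$
k^{-1/2}(-1)^{\operatorname{tr}(av+bv^3+cv^5)},\qquad v\in\mathbb F_k,
$$
where $\operatorname{tr}$ is the trace to $\mathbb F_2$. For fixed $(b,c)$ these vectors form an orthonormal basis. Weil's bound [21, Thm. 5.38] states that $|\sum_v(-1)^{\operatorname{tr}f(v)}|\le(\deg f-1)\sqrt k$ for a polynomial $f$ of odd degree. So any two of the $k^3$ vectors have inner product at most $4/\sqrt k$ in magnitude. List them basis by basis.

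Take $t=\varepsilon=1$, let $J$ be a large power of two, and put
$$
R=J^2,\quad k_i=R^{J+i}\ (1\le i\le J),\quad N=L=R^{3J+1},
$$
$$
D=N/J,\quad\theta^2=32D,\quad\sigma^2=16N^2.
$$
Note that $k_ik_{J+1-i}=N\le k_1^3$. Let $u_i(s)$ be the $s$th vector in the list for $k=k_i$, and define
$$
x_s=y_s=\theta^{1/2}\bigoplus_{i=1}^JR^{(J+1)/4-i/2}u_i(s).
$$
Condition (2) holds because $x_1\perp x_2$. Also $\kappa\le4\theta^2R^{J-1}\le\sigma^2$. In terms of the blocks $A_{ij}$ of $A$,
$$
F_{ss'}=\theta\sum_{i,j}R^{(J+1-i-j)/2}\,u_i(s)^TA_{ij}u_j(s'). \tag{6}
$$

*A linear method.* Fix $\pi$. We construct a space $\mathcal W$ of dimension $O(D)$ within $\pi$-distance $1/2$ of every $F\in\mathcal F$.

We use the following consequence of the singular value decomposition. Suppose that the weighted Gram matrix $(\sqrt{\pi_e\pi_{e'}}\langle\phi_e,\phi_{e'}\rangle)$ has at most $q$ eigenvalues above $\lambda$. Then every function $e\mapsto\langle B,\phi_e\rangle$ lies within $\sqrt\lambda\|B\|_F$ of a fixed space of dimension at most $q$.

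The terms of (6) with $i+j\le J$ span at most $2JN/R=2D$ dimensions. Include them in $\mathcal W$.

The terms with $i+j\ge J+2$ together have features of squared norm at most $2J\theta^2/R\le D$. Their weighted Gram matrix has at most $16D$ eigenvalues above $1/16$. Adding $16D$ dimensions therefore approximates their sum within $1/4$.

The $J$ remaining blocks, with $i+j=J+1$, occupy distinct block rows and columns. Hence
$$
\sum_{i+j=J+1}\|A_{ij}\|_F\le\sum_{i+j=J+1}\|A_{ij}\|_*\le\|A\|_*\le1. \tag{7}
$$
It suffices to approximate each of these terms within $\|A_{ij}\|_F/4$. Let $n=1024D$, and let $\rho_s,\chi_s$ be the row and column marginals of $\pi$. For block $(i,j)$, partition the entries successively as follows.

1. *Entries with $\pi_e>1/n$.* Their indicators cost at most $n$ dimensions, shared by all blocks.
2. *Remaining entries in rows with $n\rho_s>k_j$.* On each such row the term lies in a fixed space of dimension $k_j$. The total cost over all blocks is $\sum_s\sum_{j:k_j<n\rho_s}k_j\le2n$.
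3. *Remaining entries in columns with $n\chi_s>k_i$.* These likewise cost at most $2n$ in total.
4. *All other entries.*

On the last set, the weighted Gram matrix of the features $u_i(s)u_j(s')^T$ has diagonal at most $1/n$. Let $O_{ij}$ be its off-diagonal part. Separating pairs that share neither index, share a row, or share a column gives
$$
\|O_{ij}\|_F^2\le\frac{256}N+\frac{16}{k_j}\sum_{s:\,n\rho_s\le k_j}\rho_s^2+\frac{16}{k_i}\sum_{s:\,n\chi_s\le k_i}\chi_s^2.
$$
At most $n^2\|O_{ij}\|_F^2$ eigenvalues of the Gram matrix exceed $2/n$. Summing the geometric series over the blocks bounds their total number by $256n^2/D+64n=O(D)$. After these dimensions are added, the error for block $(i,j)$ is at most $\theta\sqrt{2/n}\,\|A_{ij}\|_F=\|A_{ij}\|_F/4$. This completes $\mathcal W$.

Let $\psi_v$ be a $\pi$-orthonormal basis of $\mathcal W$. The linear estimate
$$
\hat F=\sum_v\Big(\frac1m\sum_\nu\psi_v(e_\nu)M_\nu\Big)\psi_v
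$$
has risk at most $1/4+(\kappa+\sigma^2)\dim\mathcal W/m$. Thus
$$
m_{\rm lin}\le C\sigma^2D. \tag{8}
$$

*An instance on which KKMCEX fails.* Let $\pi=(\pi_1+\pi_2)/2$. Here $\pi_1$ is uniform on the first $n_1=N/2^{11}$ diagonal entries, and $\pi_2$ is uniform on the $D$ entries of $\{1,\dots,k_1\}\times\{1,\dots,k_J/J\}$.

Since $\sum_{j<J}k_j<k_J/J$, there is a unit vector $\eta\in\mathbb R^{k_J/J}$ with $\sum_s\eta_su_j(s)=0$ for all $j<J$. Let $h=\sum_s\eta_su_J(s)$, which is a unit vector. Let the only nonzero block of $A$ be $A_{1J}=u_1(1)h^T$. The resulting $F$ lies in $\mathcal F$ for every $p$.

On the rectangle, $F_{1s}=\theta\eta_s$ and the other rows vanish, so $\|F\|_{\pi_2}^2=32$. The vectors $u_J(s)$, $s\le n_1$, form $n_1/k_J$ orthonormal bases. Therefore, for large $J$,
$$
\|F\|_{\pi_1}^2\le\theta^2\Big(\frac1{n_1}+\frac{16}{k_1k_J}\Big)\le32.
$$

Let $\sigma^2\le m\le\sigma^2n_1/64$. The support of $\pi$ has at most $N$ entries, each of mass at least $1/(2N)$. By Chebyshev's inequality and a union bound, the empirical distribution satisfies $\pi/2\le\hat\pi\le2\pi$ with probability at least $1/2$. Condition on such positions and put $\lambda=\mu/m$.

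If $\lambda\ge2^{10}$, the bias is large. The conditional mean $\bar A$ of $\hat A$ solves (1) for noiseless data. Comparison with zero gives $\lambda\|\bar A\|_F^2\le\|F\|_{\hat\pi}^2\le64$, so $\|\bar A\|_F\le1/4$. The choice of $\eta$ gives $\|x_1\|\,\|\sum_s\eta_sy_s\|\le\sqrt2\,\theta$. The mean prediction $\bar F$ thus satisfies $\sum_s\eta_s\bar F_{1s}\le\theta/2$, whereas $\sum_s\eta_sF_{1s}=\theta$. Hence
$$
\|\bar F-F\|_\pi^2\ge\theta^2/(8D)=4.
$$

If $\lambda<2^{10}$, the variance is large. Keeping only the blocks with $i+j=J+1$ shows that the Gram matrix of the $n_1$ diagonal entries dominates $32N\bar G$. Here $\bar G$ has unit diagonal and off-diagonal entries of magnitude at most $16/\sqrt N$. Since $\|\bar G-I\|_F^2\le n_1/8$, at least $n_1/2$ eigenvalues of $\bar G$ are at least $1/2$.

It follows that $\sum_e\hat\pi_e\,z_e\otimes z_e$ has $n_1/2$ eigenvalues that are at least $4N/n_1>\lambda$. Writing $\hat\lambda_v$ for all its eigenvalues, the variance in $\pi$-norm is at least
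$$
\frac{\sigma^2}{2m}\sum_v\Big(\frac{\hat\lambda_v}{\hat\lambda_v+\lambda}\Big)^2\ge\frac{\sigma^2n_1}{16m}\ge4.
$$

For every choice of $\mu$, the unconditional risk is therefore at least 2. So $m_{\rm KK}\ge c\sigma^2DJ$, and (8) gives $m_{\rm KK}\ge cJm_{\rm lin}$. Finally, (8) implies $\ln m_{\rm lin}=O(J\ln J)$, so $\Lambda(m_{\rm lin})\le CJ$, while $m_{\rm lin}\ge\sigma^2$ grows with $J$. ∎

The gap comes from (7). The KMC constraint bounds the sum of the norms of the $J$ critical blocks, whereas the Kronecker penalty sees only the sum of their squares. A linear method adapted to $\pi$ can exploit this difference, and Theorem 2 shows that no other kernels allow a gain of larger order.
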